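# MINIMAX ESTIMATION IN MANY CHANNELS: THE HARDEST SIGNAL OF BOUNDED VARIATION IS A REGULAR STAIRCASE

Claude

*Autonomous unpublished manuscript*

We study the recovery of an $\mathbb R^m$-valued function from $n$ noisy samples when $n$ and $m$ are both large. Over a total variation ball of radius $C$ we find the asymptotic minimax risk in closed form: it is $0.4721\ldots(C\sigma^2/n)^{2/3}$ per channel. Every asymptotically least favorable prior concentrates near staircases with equally spaced jumps of equal size. Over first-order $L^p$ Sobolev balls there is a phase transition at an index $p_c$ between $1.2$ and $1.34$. For $p_c\le p<2$ the minimax constant is exactly Pinsker's, although no linear estimator attains even the minimax rate. For $p<p_c$ it is strictly larger. The proofs reduce the statistical problem to a sharp inequality for the frequencies of a vibrating string.

**Contents**

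1. Introduction
2. Smoothers and strings
3. Reduction to an eigenvalue problem
4. A sum rule
5. The constant for total variation
6. The least favorable signal is a staircase
7. Pinsker's constant survives below $p=2$
8. Discussion

Appendix

## 1. Introduction

Consider $m$ signals recorded at the same $n$ instants,

$$y_i=f(t_i)+\sigma z_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $f:[0,1]\to\mathbb R^m$ and the $z_i$ are independent $N(0,I_m)$. We norm vectors by $|v|^2=m^{-1}\sum_l v_l^2$, so that all quantities are per channel. The loss is $\|\hat f-f\|^2=\int_0^1|\hat f-f|^2$.

Let $\mathcal F_1(C)$ consist of the functions whose total variation in this norm is at most $C$. For $1<p\le2$, let $\mathcal F_p(C)$ consist of the absolutely continuous functions with $\|f'\|_p\le C$. Write $\mathcal R_p(n,m)$ for the minimax risk over $\mathcal F_p(C)$. Throughout, $C$ and $\sigma$ are fixed, and

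$$\varepsilon=\sigma/\sqrt n,\qquad r_n=(C\varepsilon^2)^{2/3}.$$

For $m=1$, the theory of Donoho and Johnstone (1998), hereafter [DJ98], gives $\mathcal R_p\asymp r_n$, with a slower rate for linear estimators when $p<2$. They explain the gap by the spatial inhomogeneity of these classes. Their sharp asymptotics concern balls defined through wavelet coefficients. There the constant is an implicitly defined periodic function, and the least favorable priors they describe scatter a few large coefficients at random. Total variation, one of their two motivating examples, is treated only up to constants.

This leaves a basic question. *What does the hardest signal of bounded variation look like, and is it any harder than a spatially homogeneous one?* We show that the question has an explicit answer when the number of channels is large.

Extra channels do not rescue linear methods. To see this, take $f(t)=g(t)v$ with $g$ scalar and $v$ a vector of independent random signs. Averaging over $v$ shows that the minimax linear risk is at least its value for $m=1$.

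Define

$$\beta=\frac{8-\sqrt{64-6\pi^2}}{3\pi}=0.61679\ldots,\qquad c=\frac{2-\beta^2}{4}=0.40489\ldots. \tag{2}$$

**THEOREM 1.** *Let $n,m\to\infty$, at any relative speed. For $1\le p\le2$ there is a constant $\kappa_p$ with $\mathcal R_p(n,m)\sim\kappa_pr_n$. This risk is attained by one estimator, which depends on neither $p$ nor $C$. For total variation,*

$$\kappa_1=3\left(\frac{\beta(2-\beta^2)}{16}\right)^{2/3}=0.47213\ldots.$$

To describe the hardest signals, put

$$N=\left(\frac{\beta^2}{2c}\right)^{1/3}(C/\varepsilon)^{2/3}=0.7773\ldots(C/\varepsilon)^{2/3}.$$

Let $\bar f$ be the broken line through the points $(t_i,f(t_i))$, $0\le i\le n$, and let $V(I)$ be its variation over an interval $I$. We measure the distance from $f$ to a regular staircase by

$$D_n(f)=\inf\sum_j\left(\Big||I_j|-\frac1N\Big|+\frac{V(I_j)}C+|I_j'|+\Big|\frac{V(I_j')}C-\frac1N\Big|\right).$$

The infimum is over partitions of $[0,1]$ into consecutive, possibly empty, intervals $I_1,I_1',I_2,I_2',\dots$. Thus $D_n$ is small when flat stretches of length $1/N$ alternate with abrupt steps of variation $C/N$.

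**THEOREM 2.** *Let $n,m\to\infty$ and let $\hat f$ be the estimator of Theorem 1. For each $\eta>0$,*

$$\limsup\ r_n^{-1}\sup\{E\|\hat f-f\|^2:\ f\in\mathcal F_1(C),\ D_n(f)\ge\eta\}<\kappa_1 .$$

*Consequently $D_n(f)\to0$ in probability under every sequence of priors on $\mathcal F_1(C)$ whose Bayes risk is asymptotic to the minimax risk.*

The definition of $\mathcal F_1(C)$ singles out no grid and no scale. The periodic structure is produced by the minimax problem itself.

At the other end of the scale, $\mathcal F_2(C)$ is an ellipsoid. Its constant is that of Pinsker (1980), which comes from a spatially homogeneous Gaussian prior. One might expect the constant to increase as soon as $p<2$, where linear estimators fail. It does not.

**THEOREM 3.** *There is a number $p_c$, with $1.2<p_c<1.34$, such that*

$$\kappa_p=\left(\frac3{4\pi^2}\right)^{1/3}=0.42356\ldots\qquad\text{for }p_c\le p\le2,$$

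*while $\kappa_p$ is strictly larger for $1\le p<p_c$.*

So for $p_c\le p<2$ an estimator must be nonlinear to attain the minimax rate, yet it can handle all of $\mathcal F_p(C)$ at no cost beyond that of the inscribed ellipsoid $\mathcal F_2(C)$.

The constant $\kappa_1$ also solves a single-channel problem, in which the variation is constrained in quadratic mean.

**COROLLARY 1.** *Let $m=1$ and $n\to\infty$.*

(a) *Consider the priors under which $\sum_j(E|f(s_{j+1})-f(s_j)|^2)^{1/2}\le C$ for every increasing sequence $(s_j)$ in $[0,1]$. The supremum of their Bayes risks is asymptotic to $\kappa_1r_n$.*

(b) *For the ordinary total variation ball, $\liminf\mathcal R_1(n,1)/r_n\ge(\pi/2)^{1/3}\kappa_1=0.5488\ldots$.*

Sections 2 and 3 express $\kappa_p$ through an extremal problem for eigenvalues. Section 4 develops a sum rule. Sections 5, 6 and 7 apply it to three test functions, one for each theorem. Section 8 discusses open points and earlier work.

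## 2. Smoothers and strings

A *profile* is a positive step function $\rho$, with finitely many steps, on an interval $[0,M]$. Unless we say otherwise, $M=1$. Let $\mathcal L_\rho$ be the operator on $L^2[0,M]$ with quadratic form $\int (u')^2/\rho$ and Neumann boundary conditions. Write its eigenvalues as $\omega_k^2$, with $0=\omega_0<\omega_1<\cdots$. The $\omega_k$ are the frequencies of a string of mass $M$ and length $\int\rho$.

The smoother $H=(1-\mathcal L_\rho^{1/2})_+$ is Pinsker's filter with local bandwidth $\rho^{-1/2}$. Applied to each channel, it obeys

$$\|(I-H)g\|^2\le\int\frac{|g'|^2}{\rho},\qquad \operatorname{tr}H^2=S(\rho):=\sum_{k\ge0}(1-\omega_k)_+^2 . \tag{3}$$

Let $S_0(\rho)$ be the same sum over the Dirichlet frequencies. By the min–max principle, $S_0\le S\le S_0+2$, and both sums increase with $\rho$.

Put $s=p/(2-p)\in[1,\infty]$, and define

$$g_p=\sup_\rho\frac{S_0(\rho)}{\|\rho\|_s^{1/2}}=\limsup_{\|\rho\|_s\to\infty}\frac{S(\rho)}{\|\rho\|_s^{1/2}} . \tag{4}$$

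The two expressions agree. One inequality follows from $S\le S_0+2$. For the other, the profile $J^2\rho(Jt\bmod1)$ has norm $J^2\|\rho\|_s$, and imposing Dirichlet conditions at the points $j/J$ shows that its sum is at least $JS_0(\rho)$.

Clearly $g_p$ is nonincreasing in $p$. Constant profiles give

$$g_p\ge\frac1\pi\int_0^1(1-x)^2dx=\frac1{3\pi}.$$

We prove two results about these constants.

**THEOREM 4.** *The first two assertions of Theorem 1 hold with $\kappa_p=3(g_p/2)^{2/3}$.*

**THEOREM 5.** *We have $g_1=\beta c/2$. That is, the Dirichlet frequencies of every profile on $[0,1]$ satisfy*

$$\sum_k(1-\omega_k)_+^2\le\frac{\beta c}2\Big(\int_0^1\rho\Big)^{1/2},$$

*and the constant cannot be improved.*

Together they give Theorem 1. The proof of Theorem 5 does not use Section 3, so we may assume there that $g_p<\infty$.

## 3. Reduction to an eigenvalue problem

### 3.1. The estimator

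Let $f^\circ$ equal $f(t_i)$ on $(t_{i-1},t_i]$. For $f\in\mathcal F_1(C)$,

$$\|f-f^\circ\|^2\le C^2/n,\qquad\|\bar f-f^\circ\|^2\le C^2/n. \tag{5}$$

As in Brown and Low (1996), adding independent Brownian bridges to the interpolated partial sums of the data produces a process $dY=f^\circ dt+\varepsilon\,dW$. We build the estimator from $Y$. Averaging over the bridges afterwards can only lower its risk.

Let $w$ be the largest power of two not exceeding $\min(m,n)^{1/4}$, and let $b=w^2$. Put $w_j=2^jn^{-1/3}$, and let $j_1$ be the first level with $w_{j_1}\ge w$. We treat the Haar expansion of $Y$ in two parts.

*Fine levels.* For $j\ge j_1$, replace each empirical Haar coefficient $y\in\mathbb R^m$ by

$$(1-\lambda_j\varepsilon/|y|)_+\,y,\qquad\lambda_j=1+2\sqrt{\log w_j}.$$

*Coarse part.* Divide the $2^{j_1}$ empirical scaling coefficients of level $j_1$ into blocks of $b$ neighbors. Each block is a $b\times m$ matrix $X$. Replace it by the estimate of Efron and Morris (1972),

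$$\big(I-(m-b-1)\varepsilon^2(XX^{T})^{-1}\big)X .$$

Call the resulting function $\hat f$. It matches the bound (3) for every profile at once.

**PROPOSITION 1.** *As $n,m\to\infty$, uniformly over $f\in\mathcal F_1(C)$ and all profiles $\rho$,*

$$\big(E\|\hat f-f\|^2\big)^{1/2}\le\Big(\varepsilon^2S(\rho)+\int\frac{|\bar f'|^2}\rho\Big)^{1/2}+o(n^{-1/3}).$$

PROOF. Consider a fine coefficient $y=\theta+\varepsilon z$. Its estimate $\hat\theta$ minimizes $\frac12|y-\hat\theta|^2+\lambda\varepsilon|\hat\theta|$, so

$$|\hat\theta-\theta|^2\le\varepsilon\langle z,\hat\theta-\theta\rangle+\lambda\varepsilon(|\theta|-|\hat\theta|)\le\varepsilon(|z|-\lambda)|\hat\theta-\theta|+2\lambda\varepsilon|\theta| .$$

Hence $|\hat\theta-\theta|^2\le\varepsilon^2(|z|-\lambda)_+^2+4\lambda\varepsilon|\theta|$.

Gaussian concentration gives $P(|z|>1+t)\le e^{-t^2/2}$, so $E(|z|-\lambda_j)_+^2\le2w_j^{-2}$. The coefficients of $f^\circ$ at level $j$ satisfy $\sum|\theta|\le2^{-j/2}C/2$. The fine levels therefore contribute at most

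$$\sum_{j\ge j_1}\big(2^{j+1}\varepsilon^2w_j^{-2}+2\lambda_j\varepsilon C2^{-j/2}\big)=O\Big(n^{-2/3}\sum_{j\ge j_1}\lambda_jw_j^{-1/2}\Big)=o(n^{-2/3}).$$

For an $\mathbb R^m$-valued function $g$ on an interval, let $\mu_i$ be the eigenvalues of the kernel $\langle g(t),g(t')\rangle$. The smallest risk at $g$ of a linear smoother common to all channels is

$$\mathcal I(g)=\min_H\{\|(I-H)g\|^2+\varepsilon^2\operatorname{tr}HH^*\}=\sum_i\frac{\varepsilon^2\mu_i}{\varepsilon^2+\mu_i}.$$

Let $P$ be the projection onto the scaling functions of level $j_1$, and let $B$ be the interval covered by a block. For $m>b+1$, the oracle inequality of Matsuda (2022, Theorem 3.1) bounds the risk on that block by

$$\mathcal I(Pf^\circ|_B)+2b(b+1)\varepsilon^2/m .$$

The second terms sum to $O(n^{-2/3}w^3/m)=o(n^{-2/3})$. Projection decreases each $\mu_i$, so the first term is at most $\mathcal I(f^\circ|_B)$.

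On each $B$, bound $\mathcal I$ using the smoother of Section 2 for the restriction of $\rho$ to $B$. Let $H$ be the direct sum of these smoothers. Then $0\le H\le I$ and $\|(I-H)\bar f\|^2\le\int|\bar f'|^2/\rho$. Each cut between blocks enlarges the form domain by one dimension, so

$$\operatorname{tr}H^2\le S(\rho)+2^{j_1}/b=S(\rho)+o(n^{1/3}).$$

Now use (5) and the triangle inequality. $\square$

### 3.2. The upper bound

If $f\in\mathcal F_p(C)$, then $\|\bar f'\|_p\le C$. Choose

$$\rho=L\,(|\bar f'|/C)^{2-p}+1,\qquad L=\big(2C^2/(g_p\varepsilon^2)\big)^{2/3}. \tag{6}$$

Then $\|\rho\|_s\le L+1$ and $\int|\bar f'|^2/\rho\le C^2/L$. Therefore

$$\varepsilon^2S(\rho)+\int\frac{|\bar f'|^2}\rho\le\varepsilon^2\big(g_p\sqrt{L+1}+2\big)+\frac{C^2}L\sim3(g_p/2)^{2/3}r_n . \tag{7}$$

With Proposition 1, this is the upper bound in Theorem 4.

### 3.3. The lower bound

This argument holds uniformly in $m\ge1$. Fix $0<\eta<1$ and a profile with $S_0=S_0(\rho)>0$. Let $e_l$ be its finitely many orthonormal Dirichlet eigenfunctions with frequencies $\omega_l<1$. Put

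$$Q=\sum_l\omega_l(1-\omega_l),\qquad\lambda_*^3=\frac{(1-\eta)C^2}{\varepsilon^2Q\|\rho\|_s},\qquad k=\lceil n/\lambda_*\rceil,\qquad\lambda=n/k .$$

Then $\lambda\le\lambda_*$, $\lambda\sim\lambda_*$ and $k\to\infty$. On each cell $[j/\lambda,(j+1)/\lambda]$ contained in $[0,1]$, let

$$f(t)=\sum_l\xi_{jl}\,\lambda^{1/2}e_l(\lambda t-j),\qquad\xi_{jl}\sim N\big(0,\varepsilon^2(\omega_l^{-1}-1)I_m\big),$$

with independent coefficients. Let $f=0$ on the leftover interval. Hölder's inequality gives

$$\|f'\|_p^2\le\|\rho\|_s\,\lambda^2\sum_{j,l}\omega_l^2|\xi_{jl}|^2 . \tag{8}$$

The right side has mean at most $\|\rho\|_s\lambda^3\varepsilon^2Q\le(1-\eta)C^2$. By Chebyshev's inequality, the event

$$\Omega=\{f\in\mathcal F_p(C),\ \|f\|^2\le2E\|f\|^2\}$$

has probability tending to one. Also $E\|f\|^4=O(r_n^2)$.

Project any estimator onto the ball of squared radius $2E\|f\|^2$. This does not increase its loss on $\Omega$. By Cauchy–Schwarz, the expected loss off $\Omega$ is then $o(r_n)$. Thus $\mathcal R_p$ is at least the Bayes risk of this prior, less $o(r_n)$.

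Each cell contains $k$ design points. By convergence of Riemann sums, the information matrix for the coefficients of one cell and one channel is $\varepsilon^{-2}(I+o(1))$. The Bayes risk is therefore asymptotic to

$$\lambda_*\varepsilon^2\sum_l(1-\omega_l)=\lambda_*\varepsilon^2(S_0+Q).$$

By the arithmetic–geometric mean inequality, this is at least

$$3\lambda_*\varepsilon^2(S_0/2)^{2/3}Q^{1/3}=3(1-\eta)^{1/3}\Big(\frac{S_0}{2\|\rho\|_s^{1/2}}\Big)^{2/3}r_n .$$

Let $\eta\to0$ and optimize over $\rho$. This proves Theorem 4. $\square$

### 3.4. Proof of Corollary 1

Take $m=p=1$. For the upper bound in (a), regard the random function $f$ as a function with values in the Hilbert space of square integrable random variables. Its variation is at most $C$. Choose $\rho$ by (6), using that Hilbert norm, and apply the linear smoother $H$ of Section 2 to $dY$. Then (3), (5) and (7) give the bound.

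For the prior of Section 3.3, the calculation behind (8) gives $\int(Ef'^2)^{1/2}\le(1-\eta)^{1/2}C$. This proves the lower bound in (a).

Since $f'(t)$ is a centered Gaussian variable, it follows that $E\int|f'|\le(2/\pi)^{1/2}(1-\eta)^{1/2}C$. By the law of large numbers over the cells, $f\in\mathcal F_1((2/\pi)^{1/2}C)$ with probability tending to one. Rescaling $C$ gives (b). $\square$

## 4. A sum rule

For a profile on $[0,M]$, put

$$T=\Big(M\int\rho\Big)^{1/2},\qquad\tau=\int\sqrt\rho .$$

Replacing $\rho$ by $\lambda^{-2}\rho(t/\lambda)$ on $[0,\lambda M]$ preserves $T$, $\tau$ and the frequencies. We may therefore take the profile to be *balanced*, meaning that $M=\int\rho=T$.

For complex $z$, let $W(z)$ be the transfer matrix over $[0,M]$ of the system

$$u'=z\rho v,\qquad v'=-zu. \tag{9}$$

It has determinant one. Define

$$a(z)=\tfrac12\big[W_{11}+W_{22}-i(W_{12}-W_{21})\big],$$

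the reciprocal of the string's transmission coefficient. It is entire, with $a(0)=1$, $a'(0)=-iT$ and $a(-\bar z)=\overline{a(z)}$. For real $x$,

$$|a(x)|^2=\tfrac14\Big(2+\sum_{i,j}W_{ij}(x)^2\Big). \tag{10}$$

On the imaginary axis, solving (9) from $(1,-i)$ gives

$$a(iy)=\tfrac12(U_1+U_2)(M),\quad\text{where }U_1'=y\rho U_2,\quad U_2'=yU_1,\quad U_1(0)=U_2(0)=1. \tag{11}$$

The next lemma is proved in the Appendix.

**LEMMA 1.** *On the closed upper half plane, $|a|\ge1$. Write there $G=i\log a=\vartheta+ih$, with $G(0)=0$, so that $h=\log|a|\ge0$ and $G'(0)=T$. Then:*

(i) *$G'$ is bounded.*

(ii) *$|\#\{k:\omega_k\le x\}-\vartheta(x)/\pi|\le3/2$ for $x\ge0$.*

(iii) *$(2/\pi)\int_0^\infty h(x)x^{-2}dx\le T-\tau$.*

(iv) *$|G'(iy)|\le T$ and $h(x)\le2Tx$ for $x,y>0$.*

Call $F$ a *test function* if it has the following properties.

- It is analytic in the upper half plane, except possibly for a simple pole at a point $iy$ with residue $i\alpha$, $\alpha$ real. If there is no pole, put $\alpha=0$.
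- For some real $c_0$, the function $F(z)+ic_0/z$ extends continuously to the real axis.
- $F(-\bar z)=\overline{F(z)}$, and $F(z)=O(|z|^{-2})$ at infinity.
- On $(0,\infty)$, $\psi=\operatorname{Re}F$ has finite total variation, and $\operatorname{Im}F$ is locally absolutely continuous with a derivative $\nu$ satisfying $\int\min(x^2,1)|\nu|<\infty$.

**LEMMA 2.** *For each test function there is a constant $K$ such that every balanced profile satisfies*

$$\Big|\sum_k\psi(\omega_k)+\frac1\pi\int_0^\infty h\nu-\frac{c_0T}2+\alpha G'(iy)\Big|\le K .$$

PROOF. Integrate $FG'$ around a large half disc, indented at $0$. By Lemma 1(i), the contribution of the large arc tends to zero. Hence

$$\mathrm{p.v.}\int_{\mathbb R}FG'=\pi c_0T-2\pi\alpha G'(iy).$$

The real part of the integrand is the even function $\psi\vartheta'-h'\operatorname{Im}F$. On the real axis, $h$ is bounded and is $O(x^2)$ at $0$. So we may integrate by parts without boundary terms:

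$$\frac1\pi\int_0^\infty\psi\vartheta'+\frac1\pi\int_0^\infty h\nu=\frac{c_0T}2-\alpha G'(iy).$$

By Lemma 1(ii) and another integration by parts, the first term differs from $\sum\psi(\omega_k)$ by at most $3/2$ times the variation of $\psi$. $\square$

## 5. The constant for total variation

Since $h\ge0$, a test function with $\alpha=0$ and $\nu\ge0$ bounds $\sum\psi(\omega_k)$ in terms of $T$ alone. We need one whose real part majorizes $(1-\beta x)_+^2$ and which loses nothing on a regular lattice. Take

$$F_1(z)=1+\beta^2z^2-\frac{4\beta}\pi\,z\arcsin\frac1z-\Big(\beta^2z+\frac cz\Big)\sqrt{z^2-1}.$$

The branches are analytic off $[-1,1]$, with $\sqrt{z^2-1}\sim z$ and $\arcsin(1/z)\sim1/z$ at infinity.

The number $\beta$ solves $\frac32\beta^2-\frac8\pi\beta+1=0$. From this and (2),

$$\frac{4\beta}\pi=\beta^2+c,\qquad c=1-\frac{4\beta}\pi+\frac{\beta^2}2,\qquad c>\beta^2. \tag{12}$$

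**LEMMA 3.** *$F_1$ is a test function with $c_0=c$ and $\alpha=0$. Put $\Delta(x)=\psi_1(x)-(1-\beta x)_+^2$.*

(i) *On $(0,1)$ we have $\Delta=0$ and $\nu_1(x)\ge c\sqrt{1-x^2}/x^2$.*

(ii) *On $(1,\infty)$ we have $\nu_1=0$, $\Delta>0$ and $\psi_1(x)\ge(1-\beta^2)/(6x^2)$.*

The calculation is in the Appendix. Lemmas 2 and 3 give

$$\sum_k(1-\beta\omega_k)_+^2+\sum_k\Delta(\omega_k)+\frac1\pi\int_0^1h\nu_1\le\frac{cT}2+K, \tag{13}$$

and all three terms on the left are nonnegative.

PROOF OF THEOREM 5. Let $\rho$ be a profile on $[0,1]$. The profile $\beta^2\rho$ has frequencies $\omega_k/\beta$ and $T=\beta\|\rho\|_1^{1/2}$. Applying (13) to its balanced version gives

$$S(\rho)\le(\beta c/2)\|\rho\|_1^{1/2}+K.$$

By (4), $g_1\le\beta c/2$.

For the converse, place spikes of width $\delta$ and integral $4J/\beta^2$ at the points $j/J$, $0<j<J$, and let $\rho=1$ elsewhere. Apply the min–max principle to functions that are constant between spikes and linear across them. The resulting form is that of the path graph on $J$ vertices, so

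$$\limsup_{\delta\to0}\omega_k\le\beta\sin\frac{k\pi}{2J},\qquad0\le k<J .$$

As $J\to\infty$,

$$\sum_{k<J}\Big(1-\beta\sin\frac{k\pi}{2J}\Big)^2\sim J\Big(1-\frac{4\beta}\pi+\frac{\beta^2}2\Big)=cJ,\qquad\|\rho\|_1^{1/2}\sim\frac{2J}\beta .$$

Hence $g_1\ge\beta c/2$. $\square$

## 6. The least favorable signal is a staircase

We now show that near equality in (13) forces a lattice. Write $\ell(I)=\int_I\rho$.

**PROPOSITION 2.** *Suppose a sequence of balanced profiles has $T\to\infty$ and $\sum(1-\beta\omega_k)_+^2\ge cT/2-o(T)$. Then $[0,T]$ can be divided into intervals, called flat and steep in alternation, such that*

$$\sum_{I\ \mathrm{flat}}\big(\big||I|-2\big|+\ell(I)\big)+\sum_{I\ \mathrm{steep}}\big(|\ell(I)-2|+|I|\big)=o(T).$$

PROOF. *Step 1: growth on the imaginary axis.* By (13),

$$\sum_k\Delta(\omega_k)=o(T),\qquad\int_0^1h\nu_1=o(T). \tag{14}$$

Since $3\beta/2<1$, (13) also shows that only $O(T)$ frequencies lie below $3/2$.

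Fix $y>0$ and consider the test function

$$F_2(z)=-\frac{y^2\sqrt{z^2-1}}{z(z^2+y^2)},\qquad c_0=1,\quad\alpha=\tfrac12\sqrt{1+y^2}.$$

Its real part $\psi_2$ vanishes on $(0,1]$ and is $O(\sqrt\eta)$ on $(1,1+\eta)$. On $[1+\eta,\infty)$, Lemma 3 shows that $|\psi_2|$ is at most a multiple of $\Delta$.

The function $\nu_2$ vanishes on $(1,\infty)$ and is $O(x^{-2}(1-x)^{-1/2})$ on $(0,1)$. So $|\nu_2|$ is at most a multiple of $\nu_1$ on $(0,1-\eta)$. By Lemma 1(iv), $\int_{1-\eta}^1h|\nu_2|=O(T\sqrt\eta)$.

As $\eta>0$ is arbitrary, (14) shows that $\sum\psi_2(\omega_k)$ and $\int h\nu_2$ are both $o(T)$. Lemma 2 then yields $G'(iy)/T\to(1+y^2)^{-1/2}$. Now $G'(iy)=\frac d{dy}h(iy)$, so Lemma 1(iv) and dominated convergence give

$$h(iy)/T\to\operatorname{arsinh}y\qquad\text{for every }y>0. \tag{15}$$

*Step 2: counting pieces.* Expand the propagator $P_I$ of (11) across an interval $I$ in iterated integrals. An ordered integral with $j$ factors $dt$ and $k$ factors $\rho\,dt$ is at most $|I|^j\ell(I)^k/(j!\,k!)$. Hence, entry by entry,

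$$\begin{pmatrix}1&y\ell(I)\\y|I|&1\end{pmatrix}\le P_I\le e^{2y\sqrt{|I|\ell(I)}}\begin{pmatrix}1&y\ell(I)\\y|I|&1\end{pmatrix}. \tag{16}$$

Fix $\delta>0$. Working from left to right, cut $[0,T]$ into $J'$ intervals with $\min(|I|,\ell(I))=\delta$, allowing a smaller value in the last one. By (16), $U_1+U_2$ grows by a factor of at least $1+y\delta$ across each complete piece. So

$$(J'-1)\log(1+y\delta)\le h(iy).$$

Use (15) and let $y\to\infty$. This gives $\limsup J'/T\le1$ for every $\delta$. We may therefore let $\delta\to0$ slowly enough that still $J'\le T+o(T)$.

Call a piece flat if $|I|\ge\ell(I)$, and steep otherwise. Merge neighbors of the same kind. This leaves $J\le J'$ intervals of alternating kinds. Let $s_j$ and $d_j$ be the larger and the smaller of $|I|$ and $\ell(I)$ for the $j$th interval. Then

$$J\le T+o(T),\qquad\sum s_j\le2T,\qquad\sum d_j\le\delta J'=o(T).$$

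In particular $\sum\sqrt{s_jd_j}=o(T)$.

*Step 3: the pieces are equal.* Fix $y\ge2$. Since $\operatorname{arsinh}y\ge\log2y$, (15) and the upper bound in (16) give

$$T\log2y-o(T)\le\sum_j\log(1+ys_j)=J\log2y+\sum_j\log x_j,\qquad x_j=\frac{s_j+1/y}2 .$$

Also $\sum x_j\le T+J/(2y)$. Combining the two inequalities,

$$\sum_j(x_j-1-\log x_j)+(T-J)(\log2y-1)\le\frac J{2y}+o(T).$$

The sum is nonnegative and $y$ is arbitrary, so $J/T\to1$.

Finally, $x-1-\log x\ge(\sqrt x-1)^2$. By Cauchy–Schwarz,

$$\limsup T^{-1}\sum_j|x_j-1|=O(y^{-1/2}).$$

Letting $y\to\infty$ gives $\sum|s_j-2|=o(T)$. $\square$

PROOF OF THEOREM 2. Suppose the risk of $\hat f$ at a sequence $f_n\in\mathcal F_1(C)$ is asymptotic to $\kappa_1r_n$. We must show that $D_n(f_n)\to0$.

Choose $\rho$ by (6) with $p=1$. Proposition 1 forces asymptotic equality in (7). Hence $S(\rho)\sim g_1\sqrt L$ and $\|\rho\|_1\sim L$.

Proposition 2 therefore applies to the balanced version of $\beta^2\rho$, for which $T\sim\beta\sqrt L=2N$. An interval $I\subset[0,1]$ corresponds there to an interval of length $T|I|$, with

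$$\ell=T\,\frac{LV(I)/C+|I|}{\|\rho\|_1}.$$

Since $L\to\infty$, dividing the conclusion of Proposition 2 by $T$ gives $D_n(f_n)\to0$.

The statement about priors follows because a Bayes risk is at most the average risk of $\hat f$. $\square$

## 7. Pinsker's constant survives below $p=2$

The third test function is

$$F_3(z)=\frac i\pi\int_{-1}^1\frac{(1-|t|)^2}{z-t}\,dt-\frac{2i}{3\pi z}.$$

It has $\psi_3(x)=(1-x)_+^2$, $c_0=2/(3\pi)$ and $\alpha=0$. Two integrations by parts give $\nu_3(x)=-\frac2{3\pi}(\Gamma(x)-1)/x^2$, where

$$\Gamma(x)=\tfrac32x^2q(x),\qquad q(x)=4+4\log x-2(1+x)\log(1+x)-2(1-x)\log|1-x| .$$

Define a measure on $(0,\infty)$ by $d\mu=(2/\pi)h(x)x^{-2}dx$. Lemma 2 and Lemma 1(iii) become

$$3\pi S(\rho)=T+\int(\Gamma-1)\,d\mu+O(1),\qquad\mu(0,\infty)\le T-\tau. \tag{17}$$

**LEMMA 4.** *$\Gamma$ is bounded and continuous. With $A=\sup\Gamma$ and $x_*=0.95$, we have $2.016<\Gamma(x_*)\le A<2.02$.*

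The proof is in the Appendix.

### 7.1. Constant profiles are optimal when $s\ge A$

By monotonicity it suffices to take $s=A$. Write a profile on $[0,1]$ as $\rho=\lambda^2u^2$, where $\lambda^2=\|\rho\|_A$. Then $\int u^{2A}=1$.

Put $u_0=1-1/A$ and $\tilde u=\max(u,u_0)$. Apply (17) to the larger profile $\lambda^2\tilde u^2$. For it, $\tau=\lambda\int\tilde u$ and $T\le\frac\lambda2\int(1+\tilde u^2)$. Hence

$$3\pi S(\rho)\le\tau+A(T-\tau)+O(1)\le\lambda\int\Big(\tilde u+\frac A2(\tilde u-1)^2\Big)+O(1).$$

We claim that, pointwise,

$$\tilde u+\frac A2(\tilde u-1)^2\le1+\frac{u^{2A}-1}{2A}. \tag{18}$$

For $u\le u_0$ the left side equals $1-1/(2A)$, so (18) holds. For $u\ge u_0$, (18) says that

$$\frac{u^{2A}-1-2A(u-1)}{(u-1)^2}\ge A^2 .$$

The left side is a second divided difference of $u^{2A}$, and it increases with $u$ because $2A>2$. The inequality holds at $u_0$, and so holds beyond it.

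Integrating (18) gives $3\pi S(\rho)\le\lambda+O(1)$. Thus $g_p=1/(3\pi)$ for $p\ge2A/(1+A)$, a number smaller than $1.34$.

### 7.2. A periodic ripple does better when $s=3/2$

We choose a profile for which $\mu$ concentrates near $x_*$. Let $d=\pi/x_*$ and fix a small $\eta>0$. By approximating $\sqrt2\cos2x_*t$, choose a $d$-periodic step function $\zeta$ with mean $0$ and mean square $1$ such that

$$\hat\zeta=\frac1d\int_0^d\zeta(t)e^{2ix_*t}dt\qquad\text{satisfies}\qquad|\hat\zeta|^2>\frac{1-\eta}2 .$$

Let $\rho=1+\delta\zeta$ on $[0,Jd]$. This profile is balanced, with $T=Jd$, and

$$\mu(0,\infty)\le T-\tau=T\big(\delta^2/8+O(\delta^3)\big). \tag{19}$$

Consider (9) at $z=x_*+\delta\xi$, with $\xi$ real and bounded. When $\delta=0$ the flow is a rotation, equal to $-I$ after one period. By variation of constants, the transfer matrix over one period is $-(I+\delta X+O(\delta^2))$, where

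$$X=\xi d\begin{pmatrix}0&1\\-1&0\end{pmatrix}+\frac{x_*}2\int_0^d\zeta(t)\begin{pmatrix}-\sin2x_*t&\cos2x_*t\\\cos2x_*t&\sin2x_*t\end{pmatrix}dt .$$

The eigenvalues of $X$ are $\pm d\sqrt{\gamma^2-\xi^2}$, with $\gamma=x_*|\hat\zeta|/2$. By (10), $|a|$ is at least half the spectral radius of $W$. So, uniformly in $|\xi|\le\gamma$ and in $J$,

$$h(x_*+\delta\xi)\ge T\delta\big(\sqrt{\gamma^2-\xi^2}-o(1)\big)-\log2\qquad\text{as }\delta\to0.$$

Integrating over $\xi$,

$$\mu[x_*-\delta\gamma,\ x_*+\delta\gamma]\ge T\delta^2\big(|\hat\zeta|^2/4-o(1)\big)-O(1).$$

This is all but a fraction $\eta+o(1)$ of the mass allowed by (19). Choose $\eta$ small, and then $\delta$ small. By (17) and Lemma 4,

$$3\pi S(\rho)\ge T(1+1.01\,\delta^2/8)-O(1)\qquad\text{as }J\to\infty .$$

On the other hand, the profile rescaled to $[0,1]$ has $\|\rho\|_{3/2}^{1/2}=T(1+\delta^2/8+O(\delta^3))$. Since $s=3/2$ corresponds to $p=6/5$, it follows that $g_{6/5}>1/(3\pi)$.

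PROOF OF THEOREM 3. The function $g_p$ is nonincreasing and at least $1/(3\pi)$. It is lower semicontinuous, being a supremum of continuous functions of $p$. So the set where it equals $1/(3\pi)$ is a closed interval $[p_c,2]$. Sections 7.1 and 7.2 give $1.2<p_c<1.34$. Finally, $3(6\pi)^{-2/3}=(3/4\pi^2)^{1/3}$. $\square$

## 8. Discussion

### 8.1. Refinements

We have not determined the constant for the ordinary total variation ball with $m=1$. Corollary 1(b) shows that one channel is strictly harder than many.

Nor have we found the exact value of $p_c$. Taking $x_*$ to be a maximizer of $\Gamma$ in Section 7.2 gives

$$p_c\ge\frac{2(1+A)}{3+A}\approx1.203,$$

and we conjecture that equality holds.

The sum rule is specific to one derivative. It does not cover higher smoothness or the bump algebra of [DJ98].

### 8.2. Relation to other work

The failure of linear estimators for $p<2$ goes back to Nemirovskii, Polyak and Tsybakov (1985). Minimax rates for total variation are in [DJ98] and in Mammen and van de Geer (1997).

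Explicit constants for ellipsoids are due to Pinsker (1980) and, in regression, Nussbaum (1985). The sharp nonlinear theory of [DJ98], made adaptive by Zhang (2005), characterizes its constants by variational problems. We know of no earlier closed form for the $L^2$ minimax constant of a total variation ball, with any number of channels, and of no earlier determination of its least favorable signals.

Multichannel total variation is the penalty of the group fused lasso; see Bleakley and Vert (2011). Donoho, Johnstone and Montanari (2013) showed that minimax denoising of block-sparse vectors becomes explicit for large blocks, where James–Stein shrinkage is optimal. Our limit $m\to\infty$ is in the same spirit. Matsuda (2022) used blockwise Efron–Morris shrinkage to obtain exact adaptation over multivariate Sobolev ellipsoids, and we use his oracle inequality. The cellwise prior of Section 3.3 follows the pattern of Golubev and Nussbaum (1990).

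On the spectral side, Krein (1951) showed that, for given mass and length, each single frequency of a string is minimized by equal and equally spaced beads. His extremal string depends on the index of the frequency. Applied term by term, his bound gives $g_1\le1/6$, against the true value $0.12486\ldots$.

Trace formulas for transmission coefficients go back to Zakharov and Faddeev (1971), and Lieb and Thirring (1976) used them to obtain a sharp eigenvalue bound. Lemma 1 collects facts of a classical kind. Its part (iii) is a nonlinear Plancherel inequality like that of Sylvester, Winebrenner and Gylys-Colwell (1996).

The idea of deducing structure from a sum rule with nonnegative terms comes from Killip and Simon (2003). Certifying a lattice by a majorant that touches on its spectrum is modeled on linear programming bounds such as that of Cohn and Elkies (2003). The mechanism of Section 7.2 is the instability of Peierls (1955).

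Frank, Gontier and Lewin (2020) conjecture a transition between constant and periodic optimizers for the Lieb–Thirring inequality. Theorems 2, 3 and 5 establish behavior of this kind for the different functional (4).

## APPENDIX

PROOF OF LEMMA 1. Solve (9) from $(u,v)=(1,-i)$, so that $2a=u+iv$ at $t=M$. The quantity $\operatorname{Im}(u\bar v)$ starts at $1$ and has derivative $(\operatorname{Im}z)(|u|^2+\rho|v|^2)\ge0$. Since $|u+iv|^2\ge4\operatorname{Im}(u\bar v)$, we get $|a|\ge1$.

(i) As $\rho$ is a step function, $a$ is a finite linear combination of exponentials $e^{-i\lambda z}$ with $\lambda$ real. So $a'/a$ is bounded in each strip $0\le\operatorname{Im}z\le y_0$. For large $y_0$, it is bounded above the strip as well, because one exponential dominates there.

(ii) For real $z=x$, solve (9) from $(1,0)$ and let $\chi=-\arg(u+iv)$. Then

$$\chi'=x(\cos^2\chi+\rho\sin^2\chi).$$

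The final value $\chi(M;x)$ therefore increases strictly from $0$ as $x$ increases. It is a multiple of $\pi$ exactly at the Neumann frequencies. Hence the counting function equals $1+\lfloor\chi/\pi\rfloor$.

At $t=M$ we have $u+iv=a+\tilde a$, where

$$\tilde a=\tfrac12[W_{11}-W_{22}+i(W_{12}+W_{21})],\qquad|\tilde a|^2=|a|^2-1 .$$

Thus $1+\tilde a/a$ stays in the right half plane. By continuity in $x$, $|\chi-\vartheta|<\pi/2$.

(iii) The function $h$ is nonnegative, harmonic and continuous up to the real axis, where it is even. Its Poisson representation gives

$$h(iy)=\tau_0y+\frac{2y}\pi\int_0^\infty\frac{h(x)}{x^2+y^2}\,dx,\qquad\tau_0=\lim_{y\to\infty}\frac{h(iy)}y. \tag{20}$$

Divide by $y$ and let $y\to0$. This gives $T=\tau_0+(2/\pi)\int_0^\infty h(x)x^{-2}dx$.

In (11) we have $(U_1U_2)'\ge2y\sqrt\rho\,U_1U_2$. Therefore $a(iy)\ge\sqrt{U_1U_2}(M)\ge e^{y\tau}$, and so $\tau_0\ge\tau$.

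(iv) Differentiating (20) gives $|G'(iy)|\le\tau_0+(2/\pi)\int_0^\infty h(x)x^{-2}dx=T$. By (10) and Gronwall's inequality, $|a(x)|\le\|W(x)\|\le e^{2Tx}$. $\square$

PROOF OF LEMMA 3. The function $F_1$ is even and analytic at infinity. Its value there is $1-4\beta/\pi+\beta^2/2-c$, which vanishes by (12). So $F_1=O(|z|^{-2})$. As $z\to0$ in the upper half plane, $F_1(z)+ic/z\to1$. The remaining conditions on a test function can be read from the formulas below.

(i) Let $x=1/\cosh u$ with $u>0$. The boundary values from above are

$$\sqrt{z^2-1}=i\tanh u,\qquad\arcsin(1/z)=\pi/2-iu.$$

Using (12), we find $\psi_1=(1-\beta x)^2$ and

$$\operatorname{Im}F_1=(\beta^2+c)xu-(\beta^2x+c/x)\tanh u .$$

Since $du/dx=-1/(x\tanh u)$, differentiation gives

$$\nu_1=\beta^2(u-2\tanh u)+c(u+\sinh u\cosh u)\ge(c-\beta^2)u+c\sinh u\cosh u .$$

Now $c>\beta^2$ and $\sinh u\cosh u=\sqrt{1-x^2}/x^2$, which proves (i).

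(ii) For $x>1$, $F_1$ is real, so $\nu_1=0$. Put $x=1/\cos\phi$. Then

$$\psi_1(x)=(1-\beta x)^2+x\,E(\phi),\qquad E(\phi)=(\beta^2+c)\phi-\beta^2\tan\phi-c\sin\phi\cos\phi .$$

We have $E(0)=0$ and $E'(\phi)=(2c-\beta^2x^2)\sin^2\phi$. So $E$ first increases and then decreases.

Let $r=\sin\phi$. Using $d\phi/dx=1/(rx^2)$ and $2c=1-\beta^2/2$, we obtain

$$\frac d{dx}\frac{\psi_1(x)}x=-\frac{1-r}{x^2}\Big(2c-\frac{\beta^2}{2(1+r)}\Big)\le-\frac{1-\beta^2}{2x^4}.$$

Integrating from $x$ to $\infty$ gives $\psi_1(x)\ge(1-\beta^2)/(6x^2)$.

Hence $\Delta>0$ on $[1/\beta,\infty)$. In particular $E>0$ at $x=1/\beta$. By the shape of $E$, it is then positive for all $1<x\le1/\beta$, and so is $\Delta$. $\square$

PROOF OF LEMMA 4. Continuity is clear, and $\Gamma(x)\to0$ as $x\to0$. For $x\ge1$,

$$\Gamma(x)=\frac32\int_{-1}^1\frac{(1-|t|)^2}{(1-t/x)^2}\,dt .$$

This is a power series in $x^{-2}$ with positive coefficients. So $0<\Gamma(x)\le\Gamma(1)=6(1-\log2)<2$ there.

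On $(0,1)$,

$$q'(x)=\frac4x-2\log\frac{1+x}{1-x}$$

is decreasing. Thus $q$ is concave, and $\log\Gamma$ is concave on the subinterval where $q>0$. Direct evaluation gives

$$\Gamma(0.95)=2.0169\ldots,\qquad(\log\Gamma)'(0.95)=0.013\ldots.$$

The tangent line to $\log\Gamma$ at $0.95$ then bounds $\Gamma$ on $(0,1)$ by $2.017\,e^{0.014\times0.05}<2.02$. $\square$
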